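# Drift estimation for scalar multiscale diffusions uniformly in the fast potential, with a sharp horizon threshold in the Ornstein–Uhlenbeck case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the homogenized drift and diffusion coefficients of a stationary one-dimensional Langevin equation from one trajectory, sampled with a bounded step $h$ up to time $T$. The slow potential is known, smooth and dissipative, with polynomially bounded derivatives. The homogenized coefficients range over a compact set. The fast potential is smooth and $\varepsilon$-periodic, with no bound on its height or its derivatives.

For every $m$ we construct an estimator that does not use $\varepsilon$ and has error $O_P(T^{-1/2}+\varepsilon^m)$ uniformly over this class. If $h\to0$, a suitable tuning makes the drift estimator asymptotically normal on every horizon $T=\varepsilon^{-\gamma}$, with the variance of the maximum likelihood estimator for homogenized data. For a quadratic slow potential and fixed $h$, we show that the minimax rate for the drift is $T^{-1/2}$ if and only if $T$ is at most polynomial in $1/\varepsilon$. In this case the minimax constant for $T=\varepsilon^{-\gamma}$ is $2^{\gamma/4+o(\gamma)}$ as $\gamma\to\infty$.

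**AMS subject classifications.** 62M05, 62F12, 62C20, 60J60, 35B27.

**Keywords.** Multiscale diffusion, homogenization, drift estimation, discrete observations, scale function, minimax rate.

## 1 Introduction

Given $\varepsilon>0$, a Brownian motion $W$ and coefficients $\alpha,\sigma>0$, let $X^\varepsilon$ solve

$$dX_t^\varepsilon=-\alpha V_0'(X_t^\varepsilon)\,dt-\frac1\varepsilon V_1'\Big(\frac{X_t^\varepsilon}{\varepsilon}\Big)dt+\sqrt{2\sigma}\,dW_t .\tag{1.1}$$

The fast potential $V_1$ has period one, since any other period can be absorbed in $\varepsilon$. As $\varepsilon\to0$, the process converges in law to the solution of

$$dX_t^0=-AV_0'(X_t^0)\,dt+\sqrt{2\Sigma}\,dW_t,\tag{1.2}$$

where (see [16])

$$A=K\alpha,\qquad \Sigma=K\sigma,\qquad K=\frac1{Z\widehat Z},\qquad Z=\int_0^1e^{-V_1/\sigma},\qquad \widehat Z=\int_0^1e^{V_1/\sigma}.\tag{1.3}$$

We wish to recover $A$ and $\Sigma$ from the values $X^\varepsilon_{jh}$, $jh\le T$. The potential $V_0$ is known, while $\varepsilon,V_1,\alpha,\sigma$ are not.

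The maximum likelihood estimator for (1.2), when applied to $X^\varepsilon$, tends to $\alpha$ instead of $A$. Subsampling with step $\varepsilon^\zeta$, $0<\zeta<1$, restores consistency [16]. Garegnani's notes [6, Theorems 3.1 and 4.1] propose to insert a moving average $Z^\varepsilon$ of the data, and claim consistency on polynomial horizons such as $T=\varepsilon^{-\gamma}$.

That estimator has to be changed. In continuous time its numerator is $-\int_0^TV_0'(Z^\varepsilon)\,dZ^\varepsilon=V_0(Z_0^\varepsilon)-V_0(Z_T^\varepsilon)$ and its denominator is of order $T$, so it tends to zero (compare [1, Remark 3.7]). Corrected filtered estimators, consistent without a rate, are given in [1, 7] for continuous data and in [2] for discrete data. Limit theorems in which $\varepsilon\to0$ and $T\to\infty$ together are proved in [3, 4], without uniformity in the fast potential. They are applied there to minimum distance estimators based on the invariant law, which determines only $A/\Sigma$.

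We study the optimal accuracy on the horizons of [6]. Under Assumption 1 below we prove three results, all uniform over $V_1$.

* For every $m$, the error $O_P(T^{-1/2}+\varepsilon^m)$ is attainable at any bounded sampling step (Theorem 3.1). Hence the rate $T^{-1/2}$ holds on every polynomial horizon.
* If $h\to0$, a single estimator has the optimal asymptotic variance for all $\gamma$ (Theorem 3.2).
* If $V_0(x)=x^2/2$ and $h$ is fixed, no estimator keeps the rate $T^{-1/2}$ uniformly beyond polynomial horizons. For $T=\varepsilon^{-\gamma}$, the best constant is $2^{\gamma/4+o(\gamma)}$ (Theorem 4.1).

The lower bound uses fast potentials with arbitrarily high barriers, which the samples never visit. The data then reveal the resistance of each barrier but not its position within the period. This unknown position can be traded against $A$. We make no such claim for classes with bounded barriers.

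Our estimator recovers the scale function from an eigenpair of the transition operator. This idea is due to Hansen, Scheinkman and Touzi [11], and was developed statistically by Gobet, Hoffmann and Reiß [9]. Eigenpairs are used for multiscale data in [2, 5]. The moment estimator of $A/\Sigma$ is taken from [16].

## 2 Convergence analysis

**Assumption 1.**

1. $V_0$ is smooth, it and all its derivatives are polynomially bounded, and $xV_0'(x)\ge c_0x^2-c_1$ for some $c_0,c_1>0$.
2. $V_1$ is smooth and $1$-periodic.
3. $(A,\Sigma)$ lies in a given compact set $\Theta\subset(0,\infty)^2$.
4. $X^\varepsilon$ is stationary.

By (1.3), the pair $(A,\Sigma)$ and the function $V_1/\sigma$ can be chosen independently. Taking $V_1=0$ gives (1.2).

Limits are taken along arbitrary sequences of such models with $\varepsilon\to0$ and $T\to\infty$. In particular $V_1,\alpha,\sigma$ may vary along the sequence, and this is the sense in which the results are uniform. Constants never depend on $\varepsilon,T,V_1$ or on the point of $\Theta$. Inequalities hold for $\varepsilon$ below a threshold with the same property. Passing to subsequences, we may assume that $(A,\Sigma)$ converges. A superscript $0$ refers to (1.2) with the limiting coefficients.

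Let $\theta=\alpha/\sigma=A/\Sigma$. For $\vartheta>0$ set

$$\varphi_\vartheta=\frac{e^{-\vartheta V_0}}{\int e^{-\vartheta V_0}},\qquad w_\vartheta=\frac1{\varphi_\vartheta},\qquad S_\vartheta(x)=\int_0^xw_\vartheta .$$

We omit the subscript when $\vartheta=\theta$. With $\mu=e^{-V_1/\sigma}/Z$ and $\nu=e^{V_1/\sigma}/\widehat Z$, the invariant law and the scale function of (1.1) are

$$\pi(dx)=c_\varepsilon^{-1}\varphi(x)\mu(x/\varepsilon)\,dx,\qquad s(x)=\frac{c_\varepsilon}{\Sigma}\int_0^xw(t)\nu(t/\varepsilon)\,dt,\tag{2.1}$$

where $c_\varepsilon$ normalizes $\pi$. We also write $s$ for the measure $ds$.

The generator is $\mathcal L=\frac{d}{d\pi}\frac d{ds}$. Its semigroup is $P_t$ and its Dirichlet form is $\mathcal E(v)=\int(dv/ds)^2ds$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$, and $\|\cdot\|_p$ to $L^p(\pi)$. For $v$ in the domain of $\mathcal L$,

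$$\frac{dv}{ds}=-\mathcal I\mathcal Lv,\qquad\text{where }\ \mathcal Iv(x)=\int_x^\infty v\,d\pi .\tag{2.2}$$

Let $\Pi$ be the distribution function of $\pi$, and let $q=\min(\Pi,1-\Pi)$. Composition with $\Pi^{-1}$ identifies $L^2(\pi)$ with $L^2(0,1)$. Convergence of functions and operators is understood in this space unless stated otherwise. A function *has bounded moments* if $\|v\|_p=O(1)$ for every $p<\infty$.

**Lemma 2.1.** *Let $k,m\ge1$.*

*(i) We have $c_\varepsilon=1+O(\varepsilon^k)$, and $\pi(g)=\int g\varphi+O(\varepsilon^k)$ for smooth $g$ with polynomially bounded derivatives. Moreover $\Pi\to\Pi^0$ uniformly.*

*(ii) We have $\Sigma s-S=O(\varepsilon)$ uniformly on compact sets.*

*(iii) If $\Psi\in C_c^\infty$ and $\int\Psi w^{(j)}=0$ for $1\le j<m$, then $\pi\big(\Psi'w\,(\Sigma s-S)\big)=O(\varepsilon^m)$.*

*Proof.* For a $1$-periodic function $b$, let $b_0=b-\int_0^1b$, and let $b_j$ be the periodic primitive of $b_{j-1}$ with mean zero. Then $|b_j|\le\|b\|_{L^1(0,1)}$ for $j\ge1$. Integration by parts gives, for a Schwartz function $g$,

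$$\Big|\int g(x)b(x/\varepsilon)\,dx-\int_0^1b\int g\Big|\le\varepsilon^k\|b\|_{L^1(0,1)}\|g^{(k)}\|_{L^1(\mathbb R)} .\tag{2.3}$$

This proves (i), the last claim following from weak convergence to a continuous law. In the same way, on compact sets,

$$\Sigma s(x)-S(x)=C_\varepsilon+\sum_{j=1}^{m-1}(-1)^{j-1}\varepsilon^j\nu_j(x/\varepsilon)w^{(j-1)}(x)+O(\varepsilon^m),$$

with a constant $C_\varepsilon=O(\varepsilon)$. This gives (ii). For (iii), integrate against $\Psi'(x)\mu(x/\varepsilon)\,dx$ and apply (2.3) with $b=\mu$ and $b=\mu\nu_j$. The main terms vanish, because $\int\Psi'=0$ and $\int\Psi'w^{(j-1)}=0$. □

The functions $\mu(\cdot/\varepsilon)$ and $\nu(\cdot/\varepsilon)$ have integral $\varepsilon$ over any interval of length $\varepsilon$. Hence every interval $B\subset[-R,R]$ satisfies

$$\pi(B)\ge c_R(|B|-\varepsilon),\qquad s(B)\le C_R(|B|+\varepsilon).\tag{2.4}$$

Estimates of this kind replace ellipticity bounds in the next lemma.

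**Lemma 2.2.**

*(i) We have $q\le C\varphi$ and $q|s|\le C$.*

*(ii) On centered functions, the spectrum of $-\mathcal L$ consists of a simple eigenvalue $\lambda$ and a subset of $[\lambda',\infty)$, where $c\le\lambda\le\lambda'-c\le C$. The operators $P_t$ converge in norm, locally uniformly in $t>0$. The eigenvalue $\lambda$ and a normalized eigenfunction $u$ converge. The function $U=\mathcal Iu$ converges uniformly to $U^0>0$, and*

$$du=\lambda U\,ds.\tag{2.5}$$

*(iii) For $t>0$ and $|x|\le R$, we have $|P_tv(x)|\le C_{R,t}\|v\|$ and $|u(x)|\le C_R$.*

*(iv) Let $2\le p<\infty$. Then $\|P_tv\|_p\le C_pe^{-\lambda t}\|v\|_p$ if $v\perp1$, and $\|P_tv\|_p\le C_pe^{-\lambda' t}\|v\|_p$ if $v\perp1,u$. Moreover $u$ has bounded moments.*

*Proof.* (i) For $R$ large, $x\ge R$ and $t\ge0$, we have $\varphi(x+t)\le e^{-cRt}\varphi(x)$. Summing over intervals of length $\varepsilon$ gives

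$$\pi([x,\infty))\le C(\varepsilon+R^{-1})\varphi(x),\qquad s([R,x])\le C(\varepsilon+R^{-1})w(x).$$

The same bounds hold on the left, and (i) follows.

(ii) By Muckenhoupt's theorem [14], the best constant in the weighted Hardy inequality on $[R,\infty)$, and in its dual, is at most $4\sup_x\pi([x,\infty))s([R,x])$. Therefore

$$\int_R^\infty(v-v(R))^2d\pi\le C(\varepsilon+R^{-1})^2\mathcal E(v),\qquad\int_R^\infty(\mathcal Iv)^2ds\le C(\varepsilon+R^{-1})^2\|v\|^2,\tag{2.6}$$

and likewise on the left. By (2.2), the inverse of $-\mathcal L$ on centered functions, extended by zero on constants, is

$$G=\int\psi_x\otimes\psi_x\;s(dx),\qquad\psi_x=1_{(x,\infty)}-\pi((x,\infty)).\tag{2.7}$$

The part of this integral over $|x|>R$ has norm at most $C(\varepsilon+R^{-1})^2$, by (2.6). The remaining part has a bounded kernel on $(0,1)^2$, which converges pointwise by Lemma 2.1. Thus $G\to G^0$ in norm, and $G^0$ is compact.

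By Sturm–Liouville theory, the top eigenvalue of $G^0$ is simple and its eigenfunction changes sign once. We choose its sign so that $U^0>0$. Norm convergence now gives the claims on $\lambda,\lambda',u$ and $U$. It also gives the claim on $P_t$, which equals the continuous function $e^{-t/G}$ of $G$ on centered functions. Equation (2.5) is a case of (2.2).

(iii) For $2\varepsilon\le l\le1$, (2.4) and the Cauchy–Schwarz inequality give

$$\sup_{[-R,R]}|v|\le C_R\big(l^{-1}\|v\|_1+\sqrt{l\,\mathcal E(v)}\big).\tag{2.8}$$

Apply this with $\mathcal E(P_tv)\le\|v\|^2/t$ and with $\mathcal E(u)=\lambda$.

(iv) Combining (2.6) and (2.8), we obtain for each $\eta>0$ and small $\varepsilon$ an inequality of super-Poincaré type (see [18]):

$$\|v\|^2\le\eta\,\mathcal E(v)+C_\eta\|v\|_1^2 .$$

Let $v\ge0$ be bounded and $v_t=P_tv$. Apply this inequality to $v_t^{p/2}$, and interpolate $\|v_t\|_{p/2}$ between $L^1$ and $L^p$. This yields

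$$\frac d{dt}\|v_t\|_p^p=-\frac{4(p-1)}p\mathcal E(v_t^{p/2})\le-\eta^{-1}\|v_t\|_p^p+C\|v\|_1^p .$$

Choosing $\eta$ small, we get $\|P_1v\|_p\le e^{-\lambda'-1}\|v\|_p+C\|v\|$ for all $v\in L^p$. Iteration and the decay in $L^2$ give

$$\|P_tv\|_p\le Ce^{-(\lambda'+1)t}\|v\|_p+Ce^{-\beta t}\|v\|,$$

where $\beta=\lambda$ if $v\perp1$, and $\beta=\lambda'$ if $v\perp1,u$.

Finally, take a bounded centered $v$ with $\langle v,u\rangle\ge\|v\|/2>0$. Then $e^{\lambda t}P_tv\to\langle v,u\rangle u$ in $L^2$ as $t\to\infty$. Fatou's lemma gives $\|u\|_p\le2C$. □

Fix a lag $\Delta$, bounded above. Write $\xi_k=X^\varepsilon_{k\Delta}$, $P=P_\Delta$ and $\kappa=e^{-\lambda\Delta}$. Let $Q$ be the law of $(\xi_0,\xi_1)$, which is symmetric. For a symmetric $\Gamma\in L^2(Q)$, put $\Gamma_1(x)=\mathbb E[\Gamma(\xi_0,\xi_1)\mid\xi_0=x]$.

**Lemma 2.3.** *Let $\widehat Q$ be the symmetrized empirical law of $n$ consecutive pairs $(\xi_k,\xi_{k+1})$. Then*

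$$n\Delta\operatorname{Var}(\widehat Q\Gamma)\le C\big(\|\Gamma_1\|^2+\Delta Q(\Gamma^2)\big)\le C'Q(\Gamma^2).\tag{2.9}$$

*Suppose that $n\to\infty$ and that $\Delta$ has a positive limit. Suppose also that $\Gamma$ is a fixed finite sum of products $v_1(x)v_2(x')$ whose factors converge and have bounded moments. Then*

$$\sqrt{n\Delta}\,(\widehat Q-Q)\Gamma\to\mathcal N(0,\mathcal V(\Gamma^0))\quad\text{in law},$$

*where $\mathcal V(\Gamma^0)$ is the limit of the left side of (2.9) in the model (1.2).*

*Proof.* We may center $\Gamma$. The variables $\Gamma(\xi_k,\xi_{k+1})-\Gamma_1(\xi_k)$ are martingale differences. The autocovariance of $\Gamma_1(\xi_k)$ at lag $j$ is at most $\kappa^j\|\Gamma_1\|^2$. These two facts prove (2.9).

Let $v=\sum_{j\ge0}P^j\Gamma_1$. By Lemma 2.2, $v$ converges and has bounded moments. The martingale differences $\Gamma(\xi_k,\xi_{k+1})+v(\xi_{k+1})-v(\xi_k)$ therefore have bounded fourth moments and convergent variance. By (2.9), the average of their conditional variances tends in probability to the same limit. The martingale central limit theorem [10, Corollary 3.1] applies. □

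## 3 Point estimates from discrete data

Fix $m\ge1$ and a multiple $\Delta$ of $h$. Set $n=\lfloor T/\Delta\rfloor$, $n_0=\lceil n^{3/4}\rceil$ and $a=1/(25m)$. The estimator has four ingredients.

*Bins.* Cut $[0,1]$ at $n^{-4a}$ and $1-n^{-4a}$. Divide the middle piece into $\lceil n^{1/2-a}\rceil$ equal parts, and each outer piece into $\lceil n^{1/2-3a}\rceil$ equal parts. The empirical quantiles of $\xi_1,\dots,\xi_{n_0}$ at the resulting levels divide $\mathbb R$ into intervals, which we call inner and outer bins accordingly. From now on, $\widehat Q$ is the symmetrized empirical law of $(\xi_k,\xi_{k+1})$, $n_0<k<n$, and $\widehat\pi$ is its marginal.

*Scale function.* Let $E$ be the space of functions that are constant on each bin. Let $\widehat\kappa=e^{-\widehat\lambda\Delta}$ be the second largest eigenvalue of the matrix $\widehat Q(B\times B')/\widehat\pi(B)$, indexed by the bins, and let $\widehat u\in E$ be an eigenvector. Following (2.5), let $\widehat s$ be a step function whose jump at each cut point $b$ is

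$$\frac{\widehat u(b+)-\widehat u(b-)}{\widehat\lambda\;\widehat\pi(\widehat u1_{(b,\infty)})}.$$

It will only be needed on a fixed compact set.

*Test function.* Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $[-R,R]$. Define $\Psi_\vartheta=\chi\varphi_\vartheta^3\sum_{j<m}c_j(\vartheta)w_\vartheta^{(j)}$ by the conditions

$$\int\Psi_\vartheta w_\vartheta=1,\qquad\int\Psi_\vartheta w_\vartheta^{(j)}=0\quad(1\le j<m).\tag{3.1}$$

The function $w_\vartheta$ grows faster than any exponential, so it solves no linear differential equation with constant coefficients. Its derivatives are therefore linearly independent. By compactness, for $R$ large the Gram system (3.1) is invertible for all $\vartheta$ near the range of $\theta$. We fix such an $R$ and put

$$f_\vartheta=-\Psi_\vartheta'w_\vartheta .$$

*Coefficients.* Define

$$\widehat\theta=\frac{\widehat\pi(V_0'')}{\widehat\pi(V_0'^2)},\qquad\widehat f=f_{\widehat\theta}-\chi\frac{\widehat\pi(f_{\widehat\theta})}{\widehat\pi(\chi)},$$

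$$\widehat\Sigma=\frac{\widehat\pi(\widehat fS_{\widehat\theta})}{\widehat\pi(\widehat f\,\widehat s)\;\widehat\pi(\Psi_{\widehat\theta}w_{\widehat\theta}^2)},\qquad\widehat A=\widehat\theta\,\widehat\Sigma .\tag{3.2}$$

The estimators are set to zero if an ingredient is undefined. They do not depend on the normalization of $\widehat u$ or on the additive constant in $\widehat s$. The factor $\widehat\pi(\Psi_{\widehat\theta}w_{\widehat\theta}^2)$ tends to one and serves to reduce the variance.

**Theorem 3.1.** *Let Assumption 1 hold, fix $m$ and $\chi$, and let $\Delta$ stay in a compact subset of $(0,\infty)$. As $\varepsilon\to0$ and $T\to\infty$,*

$$|\widehat A-A|+|\widehat\Sigma-\Sigma|=O_P(T^{-1/2}+\varepsilon^m),$$

*uniformly in $V_1$ and $(A,\Sigma)$. If $T\varepsilon^{2m}\to0$ and $(A,\Sigma,\Delta)$ converges, then $\sqrt T(\widehat A-A,\widehat\Sigma-\Sigma)$ converges to a centered Gaussian law that does not depend on the fast potentials.*

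Let $M=\int V_0'^2\varphi$.

**Theorem 3.2.** *Let Assumption 1 hold. There is a choice of $(m,\chi,\Delta)$, depending only on $T,h,V_0,\Theta$, with the following property. If $h\to0$, $T\to\infty$ and $T\le\varepsilon^{-\gamma}$ for some fixed $\gamma>0$, then, uniformly in $V_1$ and $(A,\Sigma)$,*

$$\sqrt{\frac{TM}{2\Sigma}}\,(\widehat A-A)\to\mathcal N(0,1)\ \text{ in law},\qquad\sqrt T(\widehat\Sigma-\Sigma)\to0\ \text{ in probability}.$$

The choice comes from a diagonal argument and is not explicit. The theorem covers continuous data, and all steps $h=\varepsilon^\beta$ with $\beta>0$. The variance $2\Sigma/M$ cannot be lowered uniformly over the class, because it is the local asymptotic minimax bound in the submodel $V_1=0$ with $\Sigma$ known [13, Chapter 2].

In the proofs we write $\delta=T^{-1/2}+\varepsilon^m$. Until the proof of Theorem 3.1 is complete, $\Delta$ is as in that theorem.

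### 3.1 Scale function

Call a partition *good* if, up to fixed multiplicative constants:

* the outer bins have $\pi$-mass $n^{-1/2-a}$;
* the inner bins have $\pi$-mass $n^{-1/2+a}$ and lie in $\{q\ge cn^{-4a}\}$.

A good partition has $O(n^{1/2-a})$ bins, and $\sum_B1/\pi(B)=O(n^{1-2a})$.

**Lemma 3.3.** *The partition is good with probability tending to one. Moreover, suppose that a function of the partition and of $(\xi_k)_{k>n_0}$ tends to zero in probability for every deterministic sequence of good partitions. Then it does so for the random partition.*

*Proof.* Divide $\mathbb R$ into $\lceil n^{2/3}\rceil$ intervals $B$ of equal mass. Bernstein's inequality for stationary reversible chains with a spectral gap [15, Theorem 3.3] shows that the number of the first $n_0$ points in $B$ differs from its mean by more than half the mean with probability at most $2e^{-cn_0\pi(B)}$. Here $n_0\pi(B)\asymp n^{1/12}$, so a union bound applies. Since $n^{-2/3}=o(n^{-1/2-a})$, the true and empirical masses of all bins are then comparable. This proves the first claim.

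Now condition on $\xi_1,\dots,\xi_{n_0}$, with $|\xi_{n_0}|\le R'$. By Lemma 2.2(iii), an event for $(\xi_k)_{k>n_0}$ of stationary probability $\eta$ has conditional probability at most $C_{R'}\sqrt\eta$. The variables $\xi_{n_0}$ are tight, and the second claim follows. □

We therefore fix deterministic good partitions. Let $\bar v$ be the orthogonal projection of $v$ on $E$ in $L^2(\pi)$. Call a deterministic function $v$ *regular* if it has bounded moments and $\|v-\bar v\|^2=o(\delta)$.

**Lemma 3.4.** *A function $v$ is regular in each of the following cases.*

*(a) It lies in the domain of $\mathcal L$, and $v$ and $\mathcal Lv$ have bounded moments.*

*(b) It is uniformly bounded, and $|dv|\le C1_I(dx+d\pi+ds)$ for a fixed compact interval $I$.*

*Proof.* (a) By (2.2) and Hölder's inequality, $|dv/ds|\le C_pq^{1-1/p}$. Lemma 2.2(i) gives $s(\{q\ge t\})\le C/t$. Summing over dyadic values of $q$, we find that the variation of $v$ on $\{q\ge t\}$ is at most $C_pt^{-1/p}$. Its variation over all bounded bins is therefore $O(n^{1/p})$.

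A bounded bin contributes at most $\pi(B)(\operatorname{osc}_Bv)^2$ to $\|v-\bar v\|^2$. Each of the two unbounded bins contributes at most $\|v\|_p^2\pi(B)^{1-2/p}$. The outer bins thus contribute $O(n^{-1/2-a+2/p})$ in total.

On an inner bin we have $\varphi\ge cn^{-4a}$. Counting periods gives

$$|B|\le\varepsilon+Cn^{4a}\pi(B),\qquad\operatorname{osc}_Bv\le Cs(B)\le Cn^{4a}(|B|+\varepsilon).$$

The inner bins therefore contribute $O\big(n^{-1/2+9a+1/p}(\varepsilon+n^{-1/2+a})\big)$. With $p=4/a$,

$$\|v-\bar v\|^2\le C\big(n^{-1/2-a/2}+\varepsilon n^{-1/2+10a}+n^{-1+11a}\big).$$

The middle term is at most $C\delta^{1/m+1-20a}=C\delta^{1+5a}$. The other two are $o(n^{-1/2})$.

(b) The total variation of $v$ is bounded, and $\operatorname{osc}_Bv\le C(\varepsilon+\pi(B))$ by (2.4). Hence $\|v-\bar v\|^2\le Cn^{-1/2+a}(\varepsilon+n^{-1/2+a})=o(\delta)$. □

Define the bilinear forms

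$$D_1(v_1,v_2)=(\widehat\pi-\pi)(v_1v_2),\qquad D_2(v_1,v_2)=(\widehat Q-Q)(v_1\otimes v_2),\qquad D_*=\kappa D_1-D_2 .$$

Let $\omega\in E$ take the value $\widehat\pi(B)/\pi(B)$ on the bin $B$.

**Lemma 3.5.** *Let $D$ be any of these three forms, and let $v,v_1,v_2$ be deterministic with bounded moments.*

*(i) $D(e,e')=o_P(1)$ uniformly over unit vectors $e,e'\in E$. In particular $\|\omega-1\|_\infty=o_P(1)$.*

*(ii) $D(e,v)=o_P(\delta^{1/2})$ uniformly over unit vectors $e\in E$.*

*(iii) $D(v_1,v_2)=O_P(\delta)$. If $\|v_1\|\to0$, then $D(v_1,v_2)=o_P(\delta)$.*

*Proof.* Let $e_B=1_B/\sqrt{\pi(B)}$. By (2.9) and the inequality $2/(xy)\le x^{-2}+y^{-2}$,

$$\mathbb E\sum_{B,B'}D_2(e_B,e_{B'})^2\le\frac Cn\sum_{B,B'}\frac{Q(B\times B')}{\pi(B)\pi(B')}\le\frac Cn\sum_B\frac1{\pi(B)}\to0 .$$

Similarly, by Hölder's inequality,

$$\mathbb E\sum_BD_2(e_B,v)^2\le\frac Cn\sum_B\frac{\pi(1_BP(v^2))}{\pi(B)}\le\frac Cn\|v\|_p^2\sum_B\pi(B)^{-2/p}=O(n^{-1/2-a+2/p}).$$

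This is $o(\delta)$ for large $p$. The same computations apply to $D_1$, with $P$ replaced by the identity. Part (iii) follows from (2.9), since $\|v_1\|\to0$ implies $\|v_1\|_4\to0$ by interpolation. □

**Lemma 3.6.** *For a suitable normalization of $\widehat u$,*

$$|\widehat\kappa-\kappa|+\|\widehat u-u\|+\|\omega\widehat u-u\|=o_P(\delta^{1/2}).\tag{3.3}$$

*For regular $v$ and each of the forms $D$, we have $D(\bar v,\widehat u)=D(v,u)+o_P(\delta)$. Moreover*

$$\langle(\kappa-P)v,\widehat u\rangle=(\kappa-\widehat\kappa)\langle v,u\rangle-D_*(v,u)+o_P(\delta).\tag{3.4}$$

*Proof.* The empirical transition matrix is self-adjoint on $(E,\widehat\pi)$, and its largest eigenvalue is $1$. Apply the min–max principle on $\{e\in E:e\perp1,u\}$. By Lemma 3.5(i), the third largest eigenvalue is at most $e^{-\lambda'\Delta}+o_P(1)$.

The function $u$ is regular by Lemma 3.4(a). Hence, uniformly over unit vectors $e\in E$,

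$$\kappa\widehat\pi(\bar ue)-\widehat Q(\bar u\otimes e)=\langle(\kappa-P)(\bar u-u),e\rangle+D_*(\bar u,e)=o_P(\delta^{1/2}).$$

By the spectral theorem, some eigenvalue lies within $o_P(\delta^{1/2})$ of $\kappa$. It can only be $\widehat\kappa$, and all the others stay at a positive distance from $\kappa$.

Take $\widehat u$ to be the $\widehat\pi$-orthogonal projection of $\bar u$ on this eigenspace. Then $\|\widehat u-\bar u\|=o_P(\delta^{1/2})$. Also $\|(\omega-1)\bar u\|=\sup_eD_1(e,\bar u)=o_P(\delta^{1/2})$. This proves (3.3).

Next, by Lemma 3.5(ii) and (iii),

$$D(\bar v,\widehat u)-D(v,u)=D(\bar v,\widehat u-\bar u)+D(\bar v-v,\bar u)+D(v,\bar u-u)=o_P(\delta).$$

Testing the eigenvalue equation with $\bar v$ gives

$$\langle(\kappa-P)\bar v,\widehat u\rangle=(\kappa-\widehat\kappa)\langle\bar v,\omega\widehat u\rangle-D_*(\bar v,\widehat u).$$

Here $\langle\bar v,\omega\widehat u\rangle=\langle v,u\rangle+o_P(\delta^{1/2})$. Finally, since $(\kappa-P)u=0$,

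$$\langle(\kappa-P)(v-\bar v),\widehat u\rangle=\langle(\kappa-P)(v-\bar v),\widehat u-u\rangle=o_P(\delta).$$

These relations prove (3.4). □

Let $I$ be a compact interval containing the support of $\chi$. Set

$$f^\circ=f-\chi\frac{\pi(f)}{\pi(\chi)},\qquad F=\mathcal If^\circ,\qquad\rho=\pi(f^\circ s)=\int F\,ds .$$

The function $F$ vanishes outside $I$. Let $z$ be the centered function with $dz=(F/U)\,ds$. By (2.5), $\langle z,u\rangle=\lambda^{-1}\int(F/U)\,du=\rho$. Define

$$g=-\mathcal Lz-\lambda z=\frac{f^\circ}U-\frac{Fu}{U^2}-\lambda z,\qquad y=\frac\rho\kappa u+\Delta\sum_{k\ge0}\kappa^{-k-1}P^kg.\tag{3.5}$$

The functions $z$ and $g$ converge by Lemmas 2.1 and 2.2, and they are regular by Lemma 3.4(b). Since $g\perp1,u$, Lemma 2.2(iv) shows that $y$ converges and has bounded moments. These moment bounds remain uniform as $\Delta\to0$. We have

$$(\kappa-P)y=\Delta g,\qquad\langle y,u\rangle=\rho/\kappa .\tag{3.6}$$

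A symmetric Markov semigroup is analytic on $L^p$, $1<p<\infty$, with bounds depending only on $p$ [17, Chapter III, Theorem 1]. Thus $\|\mathcal LPy\|_p\le C_p\|y\|_p/\Delta$, and $Py$ is regular by Lemma 3.4(a). By (3.6), $y$ is regular as well.

**Lemma 3.7.** *The additive constant in $\widehat s$ can be chosen so that $\widehat\pi(1_I|\widehat s-s|)=o_P(1)$ and*

$$\widehat\pi\big(f^\circ(\widehat s-s)\big)=-\frac{D_*(y,u)}{\lambda\Delta}-D_1(z,u)+o_P(\delta).$$

*Proof.* The union $I'$ of the bins that meet $I$ lies in a fixed compact set, on which $U\ge c$. Consider

$$\mathcal S(v_1,v_2)(x)=\frac{v_1(x)}{\mathcal Iv_2(x)}-\int_0^x\frac{v_1v_2}{(\mathcal Iv_2)^2}\,d\pi .$$

Since $\|\mathcal Iv\|_\infty\le\|v\|$, this maps a ball of fixed radius around $(u,u)$ in $L^2(\pi)^2$ into $L^2(I',\pi)$, with bounded first and second derivatives.

If $v_1$ has bounded variation on $I'$, then $d\mathcal S=dv_1/\mathcal Iv_2$. Up to additive constants, we therefore have

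$$\mathcal S(u,u)=\lambda s,\qquad\mathcal S(\widehat u,\omega\widehat u)=\widehat\lambda\,\widehat s .$$

By (3.3), the constant can be chosen so that $\|1_{I'}(\widehat s-s)\|=o_P(\delta^{1/2})$.

On $I'$, write $\widehat s-s=(\widehat s-\bar s)+(\bar s-s)$, where $\bar s$ is the bin average of $s$. The second term is deterministic and has norm $o(\delta^{1/2})$, by Lemma 3.4(b) applied to a truncation of $s$. The first term is a step function of norm $o_P(\delta^{1/2})$. Lemma 3.5 now gives the first claim, and also

$$(\widehat\pi-\pi)\big(f^\circ(\widehat s-s)\big)=o_P(\delta).$$

It remains to expand $\pi(f^\circ\mathcal S(v_1,v_2))=\int(F/\mathcal Iv_2)\,dv_1$ around $(u,u)$. Its derivative in the first argument, in a direction $v$, is

$$\int\frac{dz}{ds}\,dv=\langle-\mathcal Lz,v\rangle.$$

Its derivative in the second argument, in a centered direction $v$, is

$$-\int\frac F{U^2}\,\mathcal Iv\,du=-\lambda\int\mathcal Iv\,dz=-\lambda\langle z,v\rangle .$$

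The direction $\omega\widehat u-u$ is centered, because $\widehat\pi(\widehat u)=0$. Using (3.3) and $\langle g,u\rangle=0$, we obtain

$$\widehat\lambda\,\pi(f^\circ\widehat s)=\lambda\rho+\langle g,\widehat u\rangle-\lambda D_1(\bar z,\widehat u)+o_P(\delta).$$

We have $1-\widehat\kappa/\kappa=\Delta(\widehat\lambda-\lambda)+o_P(\delta)$. Hence (3.4) and (3.6) give

$$\langle g,\widehat u\rangle=(\widehat\lambda-\lambda)\rho-D_*(y,u)/\Delta+o_P(\delta).$$

Substitute this into the previous display, subtract $\widehat\lambda\rho$, and divide by $\widehat\lambda=\lambda+o_P(1)$. □

### 3.2 Diffusion coefficient

For a function $v$, write $[v](x,x')=v(x')-v(x)$ and $\{v\}(x,x')=\frac12(v(x)+v(x'))$. Set

$$\Gamma_\Sigma=\frac{\Sigma}{2\lambda\Delta}[y][u]+\Big\{\Sigma\Big(z-\frac{1-\kappa}{\lambda\Delta}y\Big)u-\Psi w^2\Big\}.\tag{3.7}$$

**Lemma 3.8.** *We have*

$$\widehat\theta-\theta=M^{-1}(\widehat\pi-\pi)(V_0''-\theta V_0'^2)+o_P(\delta),$$

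$$\widehat\Sigma/\Sigma-1=(\widehat Q-Q)\Gamma_\Sigma+O(\varepsilon^m)+o_P(\delta).$$

*Proof.* Integration by parts gives $\int(V_0''-\theta V_0'^2)\varphi=0$. The first formula then follows from Lemma 2.1(i) and (2.9). Since $\int f\varphi=0$, it also follows that $\widehat f-f$ and $\widehat f-f^\circ$ are $O_P(\delta)$ in the supremum norm.

Let $\ell=\int\Psi\,\partial_\vartheta w_\vartheta|_{\vartheta=\theta}$. Lemma 3.7, Lemma 2.1(ii)–(iii) and Taylor's formula give, respectively,

$$\begin{aligned}\widehat\pi\big(\widehat f\,\Sigma(\widehat s-s)\big)&=-\tfrac{\Sigma}{\lambda\Delta}D_*(y,u)-\Sigma D_1(z,u)+o_P(\delta),\\ \widehat\pi\big(\widehat f(\Sigma s-S)\big)&=O(\varepsilon^m)+O_P(\varepsilon\delta),\\ \widehat\pi\big(\widehat f(S-S_{\widehat\theta})\big)&=-\ell(\widehat\theta-\theta)+o_P(\delta).\end{aligned}$$

The three left sides add up to $\Sigma\widehat\pi(\widehat f\,\widehat s)-\widehat\pi(\widehat fS_{\widehat\theta})$. Moreover $\widehat\pi(\widehat fS_{\widehat\theta})=\int\Psi w+o_P(1)=1+o_P(1)$.

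Differentiating the first identity of (3.1) shows that $\int\Psi_\vartheta w_\vartheta^2\varphi$ has derivative $\ell$ at $\vartheta=\theta$. Hence

$$\widehat\pi(\Psi_{\widehat\theta}w_{\widehat\theta}^2)=1+(\widehat\pi-\pi)(\Psi w^2)+\ell(\widehat\theta-\theta)+o_P(\delta).$$

Insert these expansions in (3.2). The terms containing $\ell$ cancel. The result follows from the identity

$$D_*(y,u)=(\widehat Q-Q)\big(\tfrac12[y][u]-(1-\kappa)\{yu\}\big).\qquad\square$$

The next lemma shows that the fluctuations of $\widehat\Sigma$ disappear with the lag.

**Lemma 3.9.** *In the model (1.2), $\mathcal V(\Gamma_\Sigma)\to0$ as $\Delta\to0$, uniformly on $\Theta$.*

*Proof.* By (3.5) and the spectral theorem,

$$y=\kappa^{-1}\mathsf b\big(\Delta(-\mathcal L-\lambda)\big)z,\qquad\mathsf b(t)=\frac t{1-e^{-t}},\qquad|\mathsf b(t)-1|\le|t|.\tag{3.8}$$

Thus $\|y-z\|=O(\Delta)$. Interpolation with the $L^{12}$ bound gives $\|y-z\|_3=O(\Delta^{3/5})$.

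In this model $z'=\Psi w/(\Sigma U)\in C_c^\infty$, and $u'=\lambda Uw/\Sigma$ satisfies $|u'|\le C_p\varphi^{-1/p}$ for all large $p$. By Itô's formula and the Burkholder–Davis–Gundy inequality, $[u]$ and $[z]$ are $O(\Delta^{1/2})$ in $L^6(Q)$. Hence

$$\widetilde\Gamma=\frac\Sigma{2\lambda\Delta}[z][u]-\{\Psi w^2\}$$

is bounded in $L^2(Q)$, and $\|\Gamma_\Sigma-\widetilde\Gamma\|_{L^2(Q)}=O(\Delta^{1/10})$.

The conditional expectation of $[z][u]$ given $\xi_0$ is

$$(P-1)(zu)-z(P-1)u-u(P-1)z.$$

Both $\mathcal Lz$ and $\mathcal L(zu)+\lambda zu$ lie in $C_c^\infty$, so this equals $2\Delta\Sigma z'u'+O(\Delta^2)$ in $L^2(\pi)$. Since $\Sigma^2z'u'/\lambda=\Psi w^2$, we get $\|\widetilde\Gamma_1\|=O(\Delta)$. The claim follows from (2.9), because $\mathcal V^{1/2}$ is a seminorm. □

### 3.3 Drift coefficient

*Proof of Theorem 3.1.* By Lemma 3.8,

$$\widehat A-A=(\widehat Q-Q)\Gamma_A+O(\varepsilon^m)+o_P(\delta),\qquad\Gamma_A=A\Gamma_\Sigma+\frac\Sigma M\{V_0''-\theta V_0'^2\}.\tag{3.9}$$

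Lemma 3.3 transfers the expansions of $\widehat A$ and $\widehat\Sigma$ to the random partition. The functions $\Gamma_A$ and $\Gamma_\Sigma$ do not depend on the partition. Their linear combinations satisfy the hypotheses of Lemma 2.3, which gives both assertions. □

*Proof of Theorem 3.2.* In the model (1.2), the last term of $\Gamma_A$ is $\{\mathcal LV_0\}/M$. Let $\varrho$ be the spectral measure of $V_0$ for $-\mathcal L$. Since $0\le\coth t-1/t\le1$ for $t>0$,

$$\mathcal V(\{\mathcal LV_0\})=\int t^2\Delta\coth(t\Delta/2)\,\varrho(dt)=2\mathcal E(V_0)+O(\Delta)=2\Sigma M+O(\Delta).$$

With Lemma 3.9, this shows that $\mathcal V(\Gamma_A)-2\Sigma/M\to0$ as $\Delta\to0$, uniformly on $\Theta$.

Consider the pair of normalized errors in the statement. For each $j$, take $m=j$ and an admissible $\chi$. Choose $\Delta_j>0$ such that, for all $\Delta\le2\Delta_j$, the Gaussian limit of this pair is within Prokhorov distance $1/j$ of the claimed limit.

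Theorem 3.1 holds along arbitrary sequences. Hence there is $T_j\ge j$ such that the actual law is within distance $2/j$ of the claimed limit whenever $T_j\le T\le\varepsilon^{-j}$ and $\Delta\in[\Delta_j,2\Delta_j]$.

Given $T$ and $h$, use the largest $j$ with $T_j\le T$ and $h\le\Delta_j$, and a multiple $\Delta$ of $h$ in $[\Delta_j,2\Delta_j]$. This $j$ tends to infinity, so it eventually exceeds $\gamma$. □

## 4 Ornstein–Uhlenbeck process

Let $V_0(x)=x^2/2$, fix $h>0$, and let $T=Nh$. Define the minimax error $\mathcal R(\varepsilon,T)$ as the infimum of those $r$ for which some estimator $\widetilde A$, based on $(X^\varepsilon_{jh})_{0\le j\le N}$, satisfies

$$\mathbb P(|\widetilde A-A|>r)\le\tfrac14$$

in every model of Assumption 1 with the given $\varepsilon$. The estimator may use $\varepsilon$.

**Theorem 4.1.** *In this setting, suppose that $\Theta$ has nonempty interior.*

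*(i) Along any sequence with $\varepsilon\le1/2$ and $T\to\infty$,*

$$\mathcal R(\varepsilon,T)=O(T^{-1/2})\quad\Longleftrightarrow\quad\log T=O(\log(1/\varepsilon)).$$

*(ii) For every $0<b<2^{1/4}$ there are $c_b,C>0$ such that, for all $\gamma>0$ and $T\sim\varepsilon^{-\gamma}$,*

$$c_b\,b^\gamma\le\liminf_{\varepsilon\to0}\sqrt T\,\mathcal R(\varepsilon,T)\le\limsup_{\varepsilon\to0}\sqrt T\,\mathcal R(\varepsilon,T)\le C(1+\gamma)2^{\gamma/4}.$$

We write $H_k$ for the Hermite polynomials, with $\sum_kH_k(x)t^k/k!=e^{xt-t^2/2}$.

### 4.1 Upper bound

**Lemma 4.2.** *If $T\to\infty$ and $T\varepsilon^{2m}\to0$, then $\limsup\sqrt T\,\mathcal R\le Cm2^{m/2}$, where $C$ depends only on $h$ and $\Theta$.*

*Proof.* Use (3.2) with $\Delta=h$ and $\chi=\chi_1(\cdot/R)$, where $\chi_1$ is a fixed cutoff. By Theorem 3.1 and (2.9), it suffices to bound $\Gamma_A$ in $L^2(Q)$ in the model (1.2).

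Rescale space so that $\theta=1$. Then $u(x)=x$, $U=\varphi$ and $\Sigma z'=\phi_R$, where $\phi_R=\Psi w^2$. The function $\phi_R$ is the cutoff times a polynomial of degree less than $m$.

As $R\to\infty$, the Gram system (3.1) converges to the system without cutoff. The solution of the latter is

$$\phi=\sum_{2j<m}\frac{(-1)^j}{j!}H_{2j},\qquad\|\phi\|^2=\sum_{2j<m}\binom{2j}j\le2^m .$$

Indeed, $w(x+t)/w(x)=e^{xt+t^2/2}$, and

$$\int\phi(x)e^{xt+t^2/2}\varphi(x)\,dx=e^{t^2}\sum_{2j<m}\frac{(-t^2)^j}{j!}=1+O(t^m).$$

Let $\mathsf N=-\mathcal L/\Sigma$, so that $\mathsf NH_k=kH_k$. Then $\phi_R\to\phi$ in the graph norm of $\mathsf N$, uniformly on $\Theta$. For $R$ large we thus have $\|(1+\mathsf N)\phi_R\|\le2m2^{m/2}$.

Hermite expansions give $\|xv\|\le2\|(1+\mathsf N)^{1/2}v\|$ and $\|\mathsf N^{3/2}z\|=\|(1+\mathsf N)z'\|$. Also $\mathbb E[\xi_1^2\mid\xi_0]\le1+\xi_0^2$. Using (3.7)–(3.9), we conclude that

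$$\|\Gamma_A\|_{L^2(Q)}\le C\big(1+\|(1+|x|)y\|+\|xz\|+\|\phi_R\|\big)\le C\big(1+\|(1+\mathsf N)\phi_R\|\big).\qquad\square$$

### 4.2 Lower bound

After rescaling space and time, we may assume that $(1,1)$ is interior to $\Theta$. We only use models with $A=\Sigma$, so $\varphi$ is the standard Gaussian density.

Fix a smooth periodic probability density $\mu_*$ supported in $[-\frac18,\frac18]+\mathbb Z$. Let $\nu_*\ge0$ be smooth, periodic and supported in $[\frac38,\frac58]+\mathbb Z$, with $\int_0^1\nu_*$ close to one. For $\Lambda>0$, consider the model given by

$$e^{-V_1/\sigma}=\frac{1+\Lambda\mu_*}{1+\Lambda\nu_*},\qquad A=\Sigma=\Big(\int_0^1\nu_*\Big)^{-1}.\tag{4.1}$$

Let $\pi_*(dx)=c_*^{-1}\varphi(x)\mu_*(x/\varepsilon)\,dx$, with $c_*$ chosen to make it a probability measure. Call $\varepsilon[i-\frac18,i+\frac18]$ the $i$-th well, and let $\pi_i$ be its $\pi_*$-mass. Define resistances

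$$r_i=c_*\varepsilon\int_0^1w(\varepsilon i+\varepsilon t)\nu_*(t)\,dt.\tag{4.2}$$

Let $Y$ be the stationary birth–death chain on $\mathbb Z$ with invariant law $(\pi_i)$ and Dirichlet form $\mathcal E_*(v)=\sum_i(v_{i+1}-v_i)^2/r_i$. It is recurrent, since $\sum r_i$ diverges at both ends.

**Lemma 4.3.** *Fix $N$ and a small $\varepsilon$, and let $\Lambda\to\infty$. The law of $(X^\varepsilon_{jh})_{j\le N}$ converges in total variation. The limit is obtained by sampling $(Y_{jh})_{j\le N}$ and then drawing each position independently from $\pi_*$ conditioned on the corresponding well.*

*Proof.* We have $\mu\to\mu_*$ and $\nu/\Sigma\to\nu_*$ uniformly. Hence the density of $\pi$ converges to that of $\pi_*$. The $s$-measure of each well tends to zero, and that of the gap after well $i$ tends to $r_i$.

The operators (2.7) are uniformly bounded, by (2.6). On bounded centered functions with compact support in $(0,1)$, they converge by dominated convergence. They therefore converge strongly. The limit is

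$$\sum_ir_i\psi_i\otimes\psi_i,$$

where $\psi_i$ is the centered indicator of the wells to the right of well $i$. This is the Green operator of $Y$, composed with averaging over wells. Thus $P_h$ converges strongly, and the probability that $(X_0^\varepsilon,X_h^\varepsilon)$ lies in wells $(i,i')$ tends to $\mathbb P(Y_0=i,Y_h=i')$.

Let $p_t$ be the transition density with respect to $\pi$. By Lemma 2.2(iii), for $|x'|\le R$,

$$\mathcal E(p_h(\cdot,x'))\le C\|p_{h/2}(\cdot,x')\|^2\le C_R .$$

By the Cauchy–Schwarz inequality and symmetry, the oscillation of $p_h$ on each product of two wells tends to zero. Hence $p_h\to\mathbb P(Y_0=i,Y_h=i')/(\pi_i\pi_{i'})$ on that product. The joint density of the sample thus converges pointwise on the support of the stated limit. Scheffé's lemma completes the proof. □

We next bound the information that the sampled chain carries about its resistances. For a bounded real sequence $\beta$, let $\mathsf q(\tau)$ be the law of $(Y_0,Y_h)$ when $r_i$ is replaced by $r_i(1+\tau\beta_i)$. Set

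$$\mathcal F(\beta)^2=\sum_{i,i'}\frac{\mathsf q_{ii'}'(0)^2}{\mathsf q_{ii'}(0)} .$$

**Lemma 4.4.** *The map $\mathsf q$ is smooth near zero with values in $\ell^1$. For every $0<b<1/4$,*

$$\mathcal F(\beta)\le C_b\sup_i|\beta_i|e^{-b(\varepsilon i)^2},$$

*uniformly in $\nu_*$ and in small $\varepsilon$.*

*Proof.* Suppose first that $|\beta_i|\le1$, and that $\beta_i=0$ whenever $|\varepsilon i|<j$, for some integer $j\ge0$.

*Step 1: bounds on all derivatives.* For complex $|\tau|\le1/2$, the forms with resistances $r_i(1+\tau\beta_i)$ are closed, have a common domain, and are sectorial with half-angle $\pi/6$. Let $\mathsf H_\tau$ be the associated operators. By [12, Theorems VII.4.2 and IX.2.6], $e^{-h\mathsf H_\tau}$ is holomorphic in $\tau$. Sectoriality gives $\|\mathsf H_\tau e^{-h\mathsf H_\tau}\|\le C/h$.

On centered functions, the inverse of $\mathsf H_\tau$ is $G_\tau=\sum_ir_i(1+\tau\beta_i)\psi_i\otimes\psi_i$. Put $x_i=\varepsilon(i+\frac34)$. For $i\ge0$, monotonicity and the position of the supports give

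$$\sum_{l>i}\pi_l\le C\int_{x_i}^\infty\varphi,\qquad r_i\le C\int_{x_i-\varepsilon/8}^{x_i}w .$$

The squared Hilbert–Schmidt norm of the part $i\ge0$ of $G_\tau$ is therefore at most

$$C\sum_{0\le i\le i'}r_ir_{i'}\Big(\sum_{l>i'}\pi_l\Big)^2\le C\int_0^\infty w(x)S(x)\Big(\int_x^\infty\varphi\Big)^2dx\le C\int_0^\infty\frac{dx}{(1+x)^3}.$$

The part $i<0$ is treated in the same way.

The operator $e^{-h\mathsf H_\tau}$ is the sum of the projection on constants and $\mathsf H_\tau e^{-h\mathsf H_\tau}G_\tau$. Hence, by the Cauchy–Schwarz inequality,

$$\|\mathsf q(\tau)\|_{\ell^1}\le\|e^{-h\mathsf H_\tau}\|_{HS}\le C .$$

Cauchy's formula gives $\|\mathsf q^{(l)}(\tau)\|_{\ell^1}\le C_l$ for $|\tau|\le1/4$ and every $l$.

*Step 2: localization.* For real $\tau$, the perturbed and unperturbed chains can be coupled until the hitting time $\mathsf t$ of $\mathsf D=\{i:|\varepsilon i|\ge j-1\}$. For a stationary reversible chain,

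$$\mathbb Ee^{-\mathsf t/h}=\min\Big\{\sum_i\pi_iv_i^2+h\mathcal E_*(v):\ v=1\text{ on }\mathsf D\Big\},$$

the minimizer being $v_i=\mathbb E_ie^{-\mathsf t/h}$. Take instead the function that rises linearly from $0$ at $|\varepsilon i|=j-2$ to $1$ at $|\varepsilon i|=j-1$. We get

$$\|\mathsf q(\tau)-\mathsf q(0)\|_{\ell^1}\le2\,\mathbb P(\mathsf t\le h)\le Ce^{-(j-3)^2/2},$$

a bound that is trivial for $j\le3$.

Now apply the Landau–Kolmogorov inequality

$$\|v^{(k)}\|_\infty\le C_l\big(\|v\|_\infty+\|v\|_\infty^{1-k/l}\|v^{(l)}\|_\infty^{k/l}\big)$$

to $v=\mathsf q-\mathsf q(0)$ on $[-\frac14,\frac14]$, with $l$ large. It holds for $\ell^1$-valued functions by duality. For any $b'<1/4$ we obtain

$$\sup_{\tau\in[-1/4,1/4]}\|\mathsf q^{(k)}(\tau)\|_{\ell^1}\le C_{b'}e^{-2b'j^2},\qquad k=1,2,3.\tag{4.3}$$

*Step 3: positivity.* We use a local form of Glaeser's inequality [8]. If $v\ge0$ is $C^2$ on $[-\frac14,\frac14]$, then

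$$v'(0)^2\le2v(0)\,\mathsf m,\qquad\mathsf m=\sup|v''|+4|v'(0)| .$$

This follows by evaluating Taylor's formula at $-v'(0)/\mathsf m$. Apply it to each $\mathsf q_{ii'}$, use $\sup|v''|\le|v''(0)|+\int|v'''|$, and sum over $i,i'$. By (4.3), $\mathcal F(\beta)\le Ce^{-b'j^2}$.

*Step 4: general $\beta$.* The derivative of the form at $\tau=0$ is linear in $\beta$, and hence so is $\mathsf q'(0)$. Thus $\mathcal F$ is a seminorm. Split $\beta$ over the sets $j\le|\varepsilon i|<j+1$. By Step 3, the remainder after finitely many pieces has seminorm tending to zero. Therefore

$$\mathcal F(\beta)\le C\sum_{j\ge0}e^{-b'j^2+b(j+1)^2}\,\sup_i|\beta_i|e^{-b(\varepsilon i)^2}.$$

Choose $b'\in(b,1/4)$. □

**Lemma 4.5.** *For each $t\in(0,1)$ there is $c_t>0$ such that, for every integer $J\ge0$,*

$$\liminf\sqrt T\,\mathcal R(\varepsilon,T)\ge c_t\,t^J\binom{2J}J^{1/2}\qquad\text{if }\varepsilon\to0\text{ and }T\varepsilon^{4J}\to\infty .$$

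*Proof.* Let $k=2J$. The identity $e^{xv-v^2/2}=e^{-v^2}w(x+v)/w(x)$ shows that

$$wH_k=\sum_{j=0}^ka_jw^{(j)},\qquad a_0=(-1)^J\frac{k!}{J!}.$$

Fix a profile $\nu^{(0)}$ as in (4.1), of mass one. Let $d>0$ be of order $T^{-1/2}$, with a constant chosen below. On $[0,1]$, let $\eta$ be $\nu^{(0)}$ times the polynomial of degree at most $k$ determined by

$$\int_0^1v^j\eta(v)\,dv=d\,j!\,a_j\,\varepsilon^{-j},\qquad0\le j\le k .$$

Then $|\eta|\le C_kd\varepsilon^{-k}\nu^{(0)}$, and $d\varepsilon^{-k}\to0$ by hypothesis. The periodic profiles $\nu^{(\tau)}=\nu^{(0)}+\tau\eta$, $0\le\tau\le1$, are thus admissible for small $\varepsilon$. Their drift coefficients are $A_\tau=(1+\tau da_0)^{-1}$, so

$$|A_1-A_0|\ge d|a_0|/2 .\tag{4.4}$$

Taylor's formula gives

$$\int_0^1w(x+\varepsilon v)\eta(v)\,dv=d\,w(x)\Big(H_k(x)+O_k\big(\varepsilon(1+|x|)^{k+1}e^{\varepsilon|x|}\big)\Big).$$

Along the path, the sequence $\beta_i=\partial_\tau r_i/r_i$ is bounded. With $x=\varepsilon i$, it satisfies

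$$|\beta_i|\le2d\,e^{\varepsilon|x|}|H_k(x)|+C_kd\,\varepsilon(1+|x|)^{k+1}e^{2\varepsilon|x|}.$$

Mehler's formula $\sum_lH_l(x)^2t^l/l!=(1-t^2)^{-1/2}e^{x^2t/(1+t)}$ implies

$$|H_k(x)|\le(1-t^2)^{-1/4}\sqrt{k!}\;t^{-J}e^{x^2t/(2+2t)} .$$

Apply Lemma 4.4 with $t/(2+2t)<b<1/4$. For small $\varepsilon$ it gives $\mathcal F(\beta)\le C_td\sqrt{k!}\,t^{-J}$ along the whole path, with $C_t$ independent of $k$.

The invariant law of $Y$ does not depend on $\tau$. The score of $(Y_{jh})_{j\le N}$ is therefore a sum of $N$ martingale differences, and its variance is $N\mathcal F(\beta)^2$. Integrating over $\tau$, we see that the total variation distance between the laws at $\tau=0$ and $\tau=1$ is at most $\frac12\sqrt N\sup_\tau\mathcal F(\beta)$. This is at most $1/4$ for

$$d=\frac{t^J}{2C_t\sqrt{Nk!}} .$$

The law within each well does not depend on $\tau$ either. By Lemma 4.3, for $\Lambda$ large, the samples from the two diffusions (4.1) are at total variation distance at most $1/3$.

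If an estimator achieved a radius $r<|A_1-A_0|/2$, two disjoint events would have probability at least $3/4$ under the respective laws. The distance would then be at least $1/2$, a contradiction. By (4.4), $\mathcal R\ge d|a_0|/4$. Finally, $|a_0|/\sqrt{k!}=\binom{2J}J^{1/2}$. □

*Proof of Theorem 4.1.* For (ii), apply Lemma 4.2 with $m=\lfloor\gamma/2\rfloor+1$ and Lemma 4.5 with $J=\lceil\gamma/4\rceil-1$. Use $\binom{2J}J\ge4^J/(2J+1)$, and choose $t$ so that $2t>b^4$.

In (i), sufficiency follows from Lemma 4.2. Conversely, suppose that $\log T/\log(1/\varepsilon)\to\infty$ along a subsequence. Put $\varepsilon'=\varepsilon/\lceil\log T\rceil$. Every $\varepsilon'$-periodic potential is $\varepsilon$-periodic with the same $K$, so $\mathcal R(\varepsilon,T)\ge\mathcal R(\varepsilon',T)$.

Moreover $\varepsilon'\to0$, and $T(\varepsilon')^{4J}\to\infty$ for every $J$. Apply Lemma 4.5 with $t=3/4$ and let $J\to\infty$. This shows that $\sqrt T\,\mathcal R(\varepsilon,T)\to\infty$ along the subsequence. □
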